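# A Simple Algorithm for the K Best Solutions of the Convex Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short proof is given of the theorem of Katoh, Ibaraki, and Mine on ranking the integer allocations of a fixed total among $n$ variables, when the objective is a sum of convex functions of one variable, each evaluable in constant time. As in their theorem, each solution after the first is reported as an exchange applied to an earlier one. The algorithm uses two sorted lists and one priority queue. It finds the $K$ best solutions in $O(T^* + K\log K)$ time, where $T^*$ is the time to find one optimal solution, and uses $O(n+K)$ space once that solution is known. These bounds imply the original ones.

KEY WORDS AND PHRASES: resource allocation, $K$ best solutions, best-first search

## 1. Introduction

We study the resource allocation problem

$$P:\quad \text{minimize}\quad z(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^n x_i=N,\quad x_i\in\{0,1,\dots,N\}. \tag{1.1}$$

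Here $N$ is a positive integer and each $f_i$ is a real convex function on $[0,N]$. An evaluation of $f_i$, an arithmetic operation, or a comparison takes constant time. One optimal solution can be found by the incremental method [5] or by methods based on selection [6, 7].

A vector satisfying the constraints will be called a *solution*. The *$K$ best solutions* are distinct solutions $x^1,\dots,x^K$, in nondecreasing order of $z$, such that no omitted solution has a value below $z(x^K)$. If there are fewer than $K$ solutions, all are to be listed. Katoh, Ibaraki, and Mine [9, Theorem 5.4] proved that this can be done in

$$O\bigl(T^*+K\log K+K\sqrt{n\log n}\bigr)\ \text{time and}\ O\bigl(K\sqrt{n\log n}+n\bigr)\ \text{space}. \tag{1.2}$$

We keep their conventions. The routine that supplies $x^1$ is charged only through its running time $T^*$. For $k\ge2$, the solution $x^k$ is reported by its value, a number $m<k$, and an *exchange* $[i,j]$ such that $x^k=x^m+e_i-e_j$, where $e_i$ is the $i$th unit vector.

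Their proof partitions the solutions into boxes in the manner of Lawler [12], characterizes the second best solution in a box, and maintains two priority queues for every box. Most of the effort goes into avoiding copies of these queues, by means of two kinds of records, a derivation tree, and an auxiliary forest. That part could be shortened with persistent search trees [2], much as is done for spanning trees (see [4]). The partition, the second best solutions, and a search structure for every box would still remain.

The proof below needs none of these, and gives $O(T^*+K\log K)$ time and $O(n+K)$ space. It rests on two observations. First, every solution other than $x^1$ has a canonical father, and the sons of every solution can be read off the same two sorted lists. Second, each solution to be reported differs from $x^1$ in at most $2\log_2K$ coordinates, so we can afford simply to scan these coordinates.

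Several ingredients are borrowed. Canonical fathers are the idea of reverse search [1]. The closest use of them known to us is by Kreitzberg et al. [11], who rank the outcomes of a multinomial distribution, a special case of (1.1), by moving away from the mode without producing duplicates. Best-first search of a heap-ordered tree, and the arrangement of a table of sums as such a tree, are standard [4, 8]. The rule of either adding a new last element or advancing the present one comes from Eppstein's methods for shortest paths [3] and subset sums (see [13]). Lemma 2.2 adapts the familiar remark that a set of nonnegative weights weighs at least as much as each of its subsets. The only result used without proof is that a binary heap is built in linear time and supports insertion and deletion of a minimum in logarithmic time [10].

Section 2 proves the two observations. Section 3 describes the tree to be searched. Section 4 states the algorithm and proves the theorem.

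## 2. Definitions and Basic Lemmas

Put $f_i(-1)=f_i(N+1)=+\infty$, and for integers $0\le t\le N$ let

$$d_i^+(t)=f_i(t+1)-f_i(t),\qquad d_i^-(t)=f_i(t)-f_i(t-1).$$

By convexity both are nondecreasing in $t$, and $d_i^-(t)\le d_i^+(t)$. For a solution $x$, define the *cost*

$$c_x(i,j)=d_i^+(x_i)-d_j^-(x_j).$$

If $i\ne j$, the cost is finite exactly when $x+e_i-e_j$ is a solution, and it then equals $z(x+e_i-e_j)-z(x)$. Otherwise it is $+\infty$.

Fix an optimal solution $x^1$. An index $i$ is *raised*, *lowered*, or *idle* in $x$ according as $x_i$ is greater than, less than, or equal to $x_i^1$. Since all solutions have the same sum, every solution $x\ne x^1$ has both a raised and a lowered index. Let $h(x)=\sum_i\max(x_i-x_i^1,0)$. The *key* of $x$ is the pair $(z(x),h(x))$, and keys are compared lexicographically.

LEMMA 2.1. *If $i$ is not lowered and $j$ is not raised in a solution $x$, then $c_x(i,j)\ge0$.*

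PROOF. Monotonicity gives $c_x(i,j)\ge c_{x^1}(i,j)$. The right side is nonnegative by the optimality of $x^1$ if $i\ne j$, and by convexity if $i=j$. □

LEMMA 2.2. *Suppose that fewer than $K$ solutions have a smaller key than the solution $x$. Then $x$ has at most $\log_2K$ raised indices and at most $\log_2K$ lowered indices.*

PROOF. If $i$ is raised and $j$ is lowered in a solution $y$, then $y-e_i+e_j$ is a solution, and Lemma 2.1 applied to it shows that its key is smaller than that of $y$.

Let $R$ be the set of raised indices of $x$, and let $S$ be a nonempty subset of $R$. Starting from $x$, repeat the above step with a raised $i\in S$ and any lowered $j$ until all of $S$ is idle. The result has a smaller key than $x$, and its set of raised indices is $R\setminus S$. Different sets $S$ thus give different solutions, so $2^{|R|}-1<K$. The argument for lowered indices is symmetric. □

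Let $U$ list the indices in nondecreasing order of $d_i^+(x_i^1)$, and let $V$ list them in nonincreasing order of $d_j^-(x_j^1)$, with ties broken by index. Put a dummy index $0$ at the front of both lists, and set $c_x(0,j)=c_x(i,0)=+\infty$. For a solution $x$, define

- $p(x)$: the last raised index in $U$, with $p(x^1)=0$;
- $q(x)$: the last lowered index in $V$, with $q(x^1)=0$.

The *rows* of $x$ are $p(x)$ and the idle indices after it in $U$. The *columns* of $x$ are $q(x)$ and the idle indices after it in $V$. A *cell* is a triple $(x,i,j)$ in which $i$ is a row of $x$, $j$ is a column of $x$, and $c_x(i,j)$ is finite. Its *key* is $(z(x)+c_x(i,j),\,h(x)+1)$. It is *diagonal* if $i=j$.

LEMMA 2.3. *The map $(x,i,j)\mapsto x+e_i-e_j$ is a key-preserving bijection from the nondiagonal cells to the solutions other than $x^1$.*

PROOF. Let $(x,i,j)$ be a nondiagonal cell and let $y=x+e_i-e_j$. In $x$, the index $i$ is not lowered and $j$ is not raised. Hence $y$ has the key of the cell, its raised indices are those of $x$ together with $i$, and its lowered indices are those of $x$ together with $j$. It follows that $i=p(y)$ and $j=q(y)$, so $y$ determines the cell.

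Conversely, given $y\ne x^1$, put $i=p(y)$, $j=q(y)$, and $x=y-e_i+e_j$. Either $i$ is still raised in the solution $x$ and equals $p(x)$, or it is idle and comes after $p(x)$ in $U$. Thus $i$ is a row of $x$, and likewise $j$ is a column. The cost is finite because $y$ is a solution. □

## 3. Outline of the Algorithm

We arrange the cells in a tree of bounded degree and visit them in order of key. The diagonal cells represent no solutions, but are kept as stepping stones.

Let $u_x(i)$ be the first index after $i$ in $U$ that is idle in $x$, and define $v_x(j)$ in the same way from $V$. Writing $p=p(x)$ and $q=q(x)$, the rows and columns of $x$ are

$$p,\ u_x(p),\ u_x(u_x(p)),\ \dots\qquad\text{and}\qquad q,\ v_x(q),\ v_x(v_x(q)),\ \dots. \tag{3.1}$$

The *leading cells* of $x$ are those with $i\in\{p,u_x(p)\}$ and $j\in\{q,v_x(q)\}$. There are at most four of them, and $x^1$ has at most one. The *successors* of a cell $(x,i,j)$ are

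(a) $(x,i,v_x(j))$, if $j\ne q$;

(b) $(x,u_x(i),j)$, if $i\ne p$ and $j\in\{q,v_x(q)\}$;

(c) the leading cells of $x+e_i-e_j$, if $i\ne j$.

A triple that is undefined or has infinite cost is omitted. A cell has at most six successors. A diagonal cell has no diagonal successor, because (a) and (b) each change exactly one index.

LEMMA 3.1. *If there are any cells, the successor relation makes them a tree rooted at the leading cell of $x^1$. No cell has a smaller key than its predecessor.*

PROOF. Number the rows and the columns in (3.1) from $0$, and consider a cell of $x$ in position $(r,s)$.

If $s\ge2$, the cell arises only by (a), from position $(r,s-1)$. If $s\le1$ and $r\ge2$, it arises only by (b), from position $(r-1,s)$. In both cases an idle index has been replaced by a later idle index of the same sorted list. The earlier position therefore has no greater cost, and in particular is a cell.

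If $r,s\le1$, the cell is leading and can arise only by (c). For $x=x^1$ it has no predecessor. For $x\ne x^1$, Lemma 2.3 gives exactly one predecessor, whose key is that of $x$. By Lemma 2.1 this key is smaller than the key of the cell.

Passing to a predecessor decreases $(h(x),r+s)$ lexicographically, so every chain of predecessors ends at the leading cell of $x^1$. □

## 4. Algorithm RANK and Its Complexity

The procedure keeps cells in a binary heap $Q$ ordered by key.

```
    procedure RANK(P, K);
    begin
1       find and output an optimal solution x^1;  k ← 1;
2       Q ← the set of leading cells of x^1;
3       while k < K and Q is not empty do
        begin
4           remove a cell (x^m, i, j) of least key from Q;
5           if i ≠ j then
            begin
                k ← k + 1;  record x^k = x^m + e_i − e_j;
                output m, [i, j], and z(x^k)
            end;
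6           insert the successors of (x^m, i, j) into Q
        end
    end RANK
```

LEMMA 4.1. *RANK outputs the $K$ best solutions, or all solutions if there are fewer than $K$, in at most $7K$ iterations. Every solution output has at most $2\log_2K$ indices that are not idle.*

PROOF. By Lemma 3.1, no cell is inserted twice, and before each iteration every cell not yet removed is in $Q$ or has an ancestor in $Q$. Line 4 therefore chooses a cell of least key among all cells not yet removed, and $Q$ is empty only when no cell remains. By Lemma 2.3, each $x^k$ has the least key among the solutions not previously output. This proves correctness. It also shows that fewer than $k$ solutions have a smaller key than $x^k$, so Lemma 2.2 applies.

At most $K-1$ nondiagonal cells are removed. Every diagonal cell removed is the root or a successor of one of these. The number of iterations is thus at most $(K-1)+1+6(K-1)<7K$. □

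THEOREM 4.2. *Let the $f_i$ be convex and evaluable in constant time. RANK generates the $K$ best solutions of $P$, reported by exchanges, in $O(T^*+K\log K)$ time. Apart from the routine that finds $x^1$, it uses $O(n+K)$ space. In particular, the bounds (1.2) hold.*

PROOF. We may assume $n,K\ge2$, since otherwise only $x^1$ is output. By Lemma 4.1, $O(K)$ cells are created. Each is stored as $(m,i,j)$ together with its key, so the operations on $Q$ take $O(K\log K)$ time and $O(K)$ space.

*Recording solutions.* The vector $x^1$ is kept in an array. For each solution $x$ that is output, we store its key and two linked lists of pairs $(i,x_i)$. One holds the raised indices in reverse order of $U$, and the other holds the lowered indices in reverse order of $V$. Their heads give $p(x)$ and $q(x)$. All other rows and columns are idle, so the key of any cell of $x$ is computed in constant time.

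At line 5, the raised list of $x^k$ is one new item $(i,x_i^m+1)$, linked to the raised list of $x^m$, or to the tail of that list if $i=p(x^m)$. The lowered list is formed in the same way. No old item is altered, and each solution takes constant time and space.

*Finding successors.* Line 2 and each execution of line 6 need a constant number of values of $u_x$ and $v_x$. To find $u_x(i)$, mark the indices on the two lists of $x$ in a scratch array, walk along $U$ from $i$ to the next unmarked index, and erase the marks. Treat $v_x(j)$ likewise. By Lemma 4.1, this takes $O(\log K)$ steps. There are $O(K)$ walks, so they take $O(K\log K)$ steps in all.

*Sorting.* We sort $U$ and $V$ only as far as the walks require. For each list, build a heap of the $n$ indices in $O(n)$ time, and extract the next index whenever a walk runs past the part already sorted. A walk always starts in the sorted part, namely at the dummy or where an earlier walk on that list ended.

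An extracted index either ends a walk or is not idle in some solution already output. There are $O(K)$ indices of the first kind. There are at most $2K$ of the second kind, because each new solution changes two coordinates of an earlier one. Sorting therefore takes $O(n+K\log n)$ time and $O(n)$ space.

The total space is $O(n+K)$, and the total time is $O(T^*+n+K\log K+K\log n)$. Finally,

$$K\log_2n=K\log_2K+K\log_2(n/K)\le K\log_2K+n,$$

and $n=O(T^*)$ because $x^1$ must be written down. □
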